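# Primal-Dual Algorithms with Nearly Tight Guarantees for the Quasi-Bipartite Directed Steiner Tree Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give deterministic polynomial-time algorithms for the directed Steiner tree problem (DST) in quasi-bipartite graphs with $k$ terminals. All guarantees are relative to the cut relaxation. Melkonian proved a factor of $k$ for this problem, and Friggstad, Könemann and Shadravan reduced it to $2H_k$, where $H_k$ is the harmonic number. First we obtain $H_k+16$, which is the classical set cover guarantee up to an additive constant. Then we give bounds that depend only on the sparsity of the quasi-bipartite graph. The factor is below 9 for planar graphs (previously 20), $h+O(\log h)$ for graphs with no $K_h$ minor (previously $O(h\sqrt{\log h})$), and $(1+o(1))\ln g$ for graphs of Euler genus $g$. As bounds on the integrality gap, the second is tight up to a constant factor and the third is asymptotically tight. Finally, for all large $\Delta$, we give quasi-bipartite examples whose Steiner nodes have out-degree at most $\Delta$ and whose integrality gap is at least $\ln\Delta+\frac19\sqrt{\ln\Delta}$. Thus, unlike in set cover, $k$ cannot be replaced by $\Delta$ in our first result.

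(*Keywords:* Directed Steiner tree; Approximation algorithm; Primal-dual algorithm; Integrality gap)

## 1. Introduction

The primal-dual method [9] is difficult to apply to directed network design, because many arcs of the solution may enter the same violated set. In this paper we combine it with greedy purchases and with information from an optimal fractional solution.

In the *directed Steiner tree problem* (DST), the input is a directed graph $G=(V,E)$ with arc costs $c_e\ge 0$, a root $r$, and a set $T\subseteq V-\{r\}$ of $k\ge1$ terminals. The other nodes are *Steiner nodes*. An arc set is *feasible* if it contains a path from $r$ to every terminal, and we seek a cheapest feasible set. We assume that $E$ is feasible and that no arc enters $r$. The graph is *quasi-bipartite* if no arc joins two Steiner nodes.

Let $\rho=\{S\subseteq V: r\notin S,\ S\cap T\ne\emptyset\}$, and let $\delta^-(S)$ be the set of arcs entering $S$. The cut relaxation is

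$$(LP)\qquad \min\Big\{\sum_{e\in E}c_ex_e \;:\; x(\delta^-(S))\ge 1\ \text{ for each } S\in\rho,\quad x\ge 0\Big\}.$$

It is solvable in polynomial time, and we denote its value by $OPT_{LP}$. We write $H_n=\sum_{i=1}^n 1/i$, $H_0=0$, and $a^+=\max(a,0)$.

The *set cover problem* (SC) is a quasi-bipartite special case. Each element becomes a terminal. Each set becomes a Steiner node, with an arc from $r$ carrying its cost and zero-cost arcs to its elements. For SC, the greedy algorithm is within $H_\Delta\le H_k$ of the relaxation, where $\Delta$ is the largest set size (Chvátal [4]). A factor $(1-\epsilon)\ln k$ is NP-hard to achieve for every fixed $\epsilon>0$ (Dinur and Steurer [5]).

For general DST, Charikar et al. [3] obtain $O(k^\epsilon)$ in polynomial time, and a recent preprint [16] announces superpolylogarithmic hardness. For quasi-bipartite graphs, Melkonian [14] showed that the standard primal-dual algorithm has factor $k$. Hibi and Fujito [10] gave a greedy $O(\log k)$-approximation. Friggstad, Könemann and Shadravan [6] find a solution of cost at most $2H_k\cdot OPT_{LP}$, and Friggstad and Sun [8] extended the $O(\log k)$ bound to a larger class. Friggstad and Mousavi [7] obtained constant factors for quasi-bipartite graphs that exclude a fixed minor.

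Our goal is to remove the factor 2 that separates [6] from set cover, and to sharpen the bounds of [7]. Table 1 lists the results. Minors and embeddings refer to the underlying undirected graph.

Table 1: Guarantees relative to $OPT_{LP}$ for quasi-bipartite DST

| Graphs | Earlier factor | This paper | Lower bound on the gap |
|---|---|---|---|
| $k$ terminals | $2H_k$ [6] | $\min(H_k+16,\,2H_k)$ | $\ln k-O(\ln\ln k)$ |
| planar | 20 [7] | $11/2+2\sqrt3<8.97$ | |
| no $K_h$ minor | $O(h\sqrt{\log h})$ [7] | $h+O(\log h)$ | $(h-3)/4$ |
| Euler genus $g$ | $O(\sqrt g)$, from [7, Remark 2] | $\ln g+O(\sqrt{\ln g})$ | $\ln g-O(\ln\ln g)$ |

Section 2 describes the primal-dual procedure used throughout. Section 3 proves the bound $H_k+16$, and Section 4 treats sparse graphs. Section 5 contains the lower bounds.

## 2. The Primal-Dual Procedure

From now on $G$ is quasi-bipartite.

### 2.1 Cores and Moats

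We raise the same dual variables as [14], where cores and moats are called leaf-components and violated leaf-subsets.

**Definition 1** *Let $A\subseteq E$. A* core *is a strongly connected component of $(V,A)$ that contains a terminal and is not reachable in $A$ from $r$ or from a terminal outside it. Its* moat *is the set of all nodes that reach it in $A$. The number of cores is $N(A)$.*

We use three facts.

**(F1)** Every moat belongs to $\rho$, and no arc of $A$ enters it.

**(F2)** A node $v$ in the moat of a core $Q$, but outside $Q$, is a Steiner node. It has an arc of $A$ into $Q$, and no arc of $A$ enters it. Indeed, the next node on its path to $Q$ is a terminal and hence lies in $Q$. The tail of an entering arc would also lie in $Q$, which would put $v$ in $Q$.

**(F3)** Every terminal is reachable in $A$ from $r$ or from a core. Consequently $N(A)$ is the least size of a set $Z\subseteq T$ such that $Z\cup\{r\}$ reaches all terminals in $A$. In particular, $N$ does not increase when arcs are added, and $A$ is feasible exactly when $N(A)=0$.

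Following Friggstad and Mousavi [7], we distinguish two roles of an arc.

**Definition 2** *For $e=(u,v)$, let $\sigma_e(A)=1$ if $e$ enters the moat of some core $Q$ such that $u$ is a Steiner node or is reachable from $Q$ in $A$. Otherwise let $\sigma_e(A)=0$. Define $\kappa_e(A)$ so that $\sigma_e(A)+\kappa_e(A)$ is the number of moats that $e$ enters.*

By (F1), every feasible solution $x$ of $(LP)$ satisfies

$$N(A)\le\sum_{e\in E} x_e\big(\sigma_e(A)+\kappa_e(A)\big).\tag{1}$$

**Lemma 1** *$N(A\cup\{e\})\le N(A)-\kappa_e(A)$.*

**Proof:** Let $e=(u,v)$. If $u$ is a Steiner node, then $v$ is a terminal and lies in at most one moat, so $\kappa_e(A)=0$.

Otherwise $u$ is reachable from $r$ or from a core. If $\sigma_e(A)=1$, choose this core among those whose moats $e$ enters. If $\sigma_e(A)=0$, it is not one of them. In both cases, adding $e$ makes $\kappa_e(A)$ other cores reachable from the chosen core or from $r$. Now apply (F3). $\square$

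A *minimal augmentation* of $A$ is an inclusion-minimal set $B\subseteq E-A$ such that $A\cup B$ is feasible. The next lemma is a version of the count of antenna and expansion arcs in [7]. We include a short proof.

**Lemma 2** *If $B$ is a minimal augmentation of $A$, then $\sum_{e\in B}\sigma_e(A)\le 2N(A)$.*

**Proof:** Start with the set $U$ of nodes reachable from $r$ in $A$. While some arc of $B$ leaves $U$, choose one and add to $U$ all nodes reachable in $A$ from its head. By minimality, every arc of $B$ is chosen. Each core joins $U$ all at once, so at most $N(A)$ arcs bring a new core into $U$. Let $B'$ consist of the other arcs of $B$ with $\sigma_e(A)=1$. It suffices to show that $|B'|\le N(A)$.

For $e=(u,v)\in B'$, let $Q_e$ be a core as in Definition 2. Since $v$ reaches $Q_e$ and $e$ brings in no new core, $Q_e$ was in $U$ before $e$ was chosen. Hence $v\notin Q_e$, and $v$ is a Steiner node by (F2). So $u$ is not a Steiner node, and therefore $u$ is reachable from $Q_e$ in $A$.

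Say that $e$ *guards* a node or a core if every path from $r$ to it in $A\cup B$ uses $e$. By minimality and (F3), each $e\in B'$ guards some core. Let $P(e)$ be one that joins $U$ earliest. It cannot join before $e$ is chosen, so it joins strictly later than $Q_e$.

Suppose that $P(e)=P(f)$ for distinct $e,f\in B'$. A simple path from $r$ to this core uses both arcs, say $e$ before $f$. Then $e$ guards the tail of $f$. This tail is reachable from $Q_f$ in $A$, so $e$ guards $Q_f$. But $Q_f$ joins $U$ strictly earlier than $P(f)=P(e)$, a contradiction. Thus $P$ is injective. $\square$

### 2.2 The Procedure and Its Analysis

Algorithm 2.1 has a clock $\tau$ and two purchase rules. Rule (i) is the greedy rule for SC, written in the timed form used in dual fitting [12]. Rule (ii) uses a bucket as in [7], with its capacity multiplied by a parameter $\beta>0$.

**Algorithm 2.1** Primal-Dual$(A_0,\beta)$

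1. Set $A\leftarrow A_0$, $\tau\leftarrow0$, $y\leftarrow0$, and $b_e\leftarrow 0$ for all $e$.
2. While $A$ is not feasible, look for an arc $e$ such that
   - (i) $\kappa_e(A)\ge1$ and $\tau\,\kappa_e(A)\ge c_e$, or
   - (ii) $\sigma_e(A)=1$ and $b_e=\beta c_e$.

   If there is one, add one such arc to $A$. Otherwise raise $\tau$ and the dual variable $y_S$ of every moat $S$ at rate 1, and each $b_e$ at rate $\sigma_e(A)$, until there is one.
3. Scan $A-A_0$ in reverse order of addition, deleting an arc whenever $A$ stays feasible.
4. Return $F=A-A_0$.

There are at most $|E|$ additions. Our values of $\beta$ are square roots of rationals, so the procedure runs exactly in polynomial time on numbers of the form $a+a'\beta$ with $a,a'$ rational.

We regard $N$, $\sigma_e$ and $\kappa_e$ as functions of $\tau$, equal to zero after Step 2 ends. Put $Y=\sum_S y_S=\int_0^\infty N\,d\tau$. The clock advances only when neither rule applies. Hence, for every arc $e$,

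$$\int_0^\infty\sigma_e\,d\tau\le\beta c_e,\qquad\text{and}\qquad \tau\kappa_e\le c_e\ \text{ for all but finitely many }\tau.\tag{2}$$

In particular, $\kappa_e\ge j$ for a total time of at most $c_e/j$. So for every integer $d\ge1$,

$$\int_0^\infty\min(\kappa_e,d)\,d\tau\le H_d\,c_e.\tag{3}$$

**Lemma 3** *The set $A_0\cup F$ is feasible, and $c(F)\le(1+2/\beta)Y$.*

**Proof:** Feasibility is clear. By Lemma 1, an arc added by rule (i) at time $\tau$ costs at most $\tau$ times the resulting decrease of $N$. Summed over all additions, these products equal $\int N\,d\tau=Y$.

An arc added by rule (ii) satisfies $\beta c_e=\int\sigma_e\,d\tau$. Let $A$ be the arc set at any moment of Step 2. All of $A$ is still present when the later arcs are scanned in Step 3, so $F-A$ is a minimal augmentation of $A$. Also $\sigma_e(A)=0$ for $e\in A$. Lemma 2 therefore gives $\sum_{e\in F}\sigma_e\le2N$ at all times. Integrating, the arcs of $F$ added by rule (ii) cost at most $2Y/\beta$. $\square$

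## 3. The Two-Stage Algorithm

### 3.1 Intuition Behind the Algorithm

By itself, Algorithm 2.1 has a guarantee that exceeds $H_k$ by a term of order $\sqrt{H_k}$. However, an arc has $\kappa_e=0$ once the clock passes its cost. If enough of the fractional cost lies on cheap arcs, this saving cancels the excess.

A greedy algorithm behaves in the opposite way. Its analysis loses a factor 2 because an arc may be charged twice. We will see that the second charge matters only for a limited range of steps, and that its total is bounded as long as little of the fractional cost lies on cheap arcs.

So we start greedily, and switch to Algorithm 2.1 when the cheap arcs become significant.

### 3.2 The Algorithm

Let $x$ be an optimal solution of $(LP)$. If its cost is zero, its support is a feasible set of cost zero. Otherwise we scale the costs so that $\sum_e c_ex_e=1$. Define

$$w(n)=\sum_{e:\ c_e<2/n}c_ex_e .$$

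Let $K$ be the largest $n\in\{1,\dots,k\}$ with $w(n)\ge3/\sqrt{H_n}$, and let $K=0$ if there is none. Since $w\le1$, we have $H_K\ge9$ whenever $K>0$.

The first stage buys spiders, a technique of Klein and Ravi [13] used for directed problems in [2, 10]. As in [6], we maintain an arc set $A$ and a partition $T_0,T_1,\dots,T_m$ of $T\cup\{r\}$. Each part has a *head* $z_i\in T_i$ that reaches all of $T_i$ in $A$, and $z_0=r$. Distances are taken in $G$ with respect to $c$.

**Definition 3** *A* spider *consists of an arc $e=(u,v)$ with $u$ in some part $T_j$, and a nonempty set $I\subseteq\{1,\dots,m\}-\{j\}$. Its* density *is*
$$\frac1{|I|}\Big(c_e+\sum_{i\in I}\operatorname{dist}(v,z_i)\Big).$$
*To* buy *it, add $e$ and shortest paths from $v$ to the heads $z_i$, $i\in I$, to $A$, and merge these parts into $T_j$, keeping the head $z_j$.*

A spider of minimum density is found by trying every arc and sorting the distances from its head.

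**Algorithm 3.1** Two-Stage

1. Compute $x$ and $K$. Start with $A=\emptyset$ and singleton parts, so that $m=k$.
2. While $m>K$, buy a spider of minimum density.
3. If $K>0$, add to $A$ the output of Primal-Dual$(A,\sqrt{H_K})$.
4. Return $A$.

### 3.3 Theoretical Guarantee for the Two-Stage Algorithm

The case $\theta=0$ of the following lemma gives the density bound behind the factor $2H_k$ of [6].

**Lemma 4** *Let $\lambda$ be the minimum density of a spider. For every integer $1\le n\le m$ and every $\theta\ge0$,*
$$n\lambda\le 1+n\theta+\sum_{e:\ c_e>\theta}x_e\min(c_e,\lambda).$$

**Proof:** We may assume $\theta<\lambda$. For $i=1,\dots,n$, put
$$\pi_i(v)=\big(\lambda-\theta-\operatorname{dist}(v,z_i)\big)^+.$$
A shortest path to $z_i$ from a node of another part is a spider with $I=\{i\}$, so its length is at least $\lambda$. Thus $\pi_i$ vanishes on all other parts, and in particular at $r$. For $0\le t<\lambda-\theta$, the set $\{v:\pi_i(v)>t\}$ therefore belongs to $\rho$. Integrating its constraint over $t$ and summing over $i$ gives

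$$n(\lambda-\theta)\le\sum_{e=(u,v)}x_eL_e,\qquad\text{where } L_e=\sum_{i=1}^n\big(\pi_i(v)-\pi_i(u)\big)^+.\tag{4}$$

By the triangle inequality, each term of $L_e$ is at most $\min(c_e,\lambda)$. If $v$ is a terminal, at most one term is nonzero, so $L_e\le c_e$.

If $v$ is a Steiner node, then $u$ lies in some part $T_j$. Let $I=\{1\le i\le n: i\ne j,\ \pi_i(v)>0\}$. If $I$ is empty, again $L_e\le c_e$. Otherwise the spider $(e,I)$ has density at least $\lambda$, which gives
$$0<\sum_{i\in I}\pi_i(v)\le c_e-\theta|I|.$$
In this case $c_e>\theta$ and $L_e\le c_e+\min(c_e,\lambda)$. Substituting these bounds in (4) proves the lemma. $\square$

Taking $\theta=0$ gives $\lambda\le2/n$. Taking next $\theta=\theta_n=1/(nH_n^2)$, we obtain for all $1\le n\le m$

$$\lambda\le\phi(n):=\frac1n+\theta_n+\frac1n\sum_{e:\ c_e>\theta_n}x_e\min(c_e,2/n).\tag{5}$$

**Lemma 5** *$\sum_{n=K+1}^k\phi(n)\le H_k-H_K+14.1$.*

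**Proof:** The terms $1/n$ sum to $H_k-H_K$. We have $\theta_1=1$ and $\theta_n\le 1/H_{n-1}-1/H_n$ for $n\ge2$, so the terms $\theta_n$ sum to at most 2.

In the last term of (5), consider first the pairs $(e,n)$ with $c_e\ge2/n$. Since $\sum_{n\ge a}n^{-2}\le2/a$ for all $a>0$, they contribute at most
$$\sum_{e:\ c_e>0} x_e\sum_{n\ge2/c_e}\frac2{n^2}\le\sum_e2c_ex_e=2.$$

The other pairs contribute
$$R=\sum_e c_ex_e\sum_{n\in J_e}\frac1n,\qquad\text{where } J_e=\{n: K<n\le k,\ \theta_n<c_e<2/n\}.$$
For the rest of the proof we consider only arcs with $J_e\neq\emptyset$. Put $\nu_e=\max J_e$ and $\eta_e=H_{\nu_e}$. Every $n\in J_e$ satisfies $1/(n\eta_e^2)\le\theta_n<2/\nu_e$, so $n>\nu_e/(2\eta_e^2)$. Hence

$$\sum_{n\in J_e}\frac1n\le1+\ln2+2\ln \eta_e.\tag{6}$$

Fix $t\ge0$, and suppose that some arcs have $\ln \eta_e>t$. Let $\nu$ be the least $\nu_e$ among them. All these arcs cost less than $2/\nu$, and $K<\nu\le k$. By the choice of $K$,
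$$\sum_{e:\ \ln \eta_e>t}c_ex_e\le w(\nu)<\frac3{\sqrt{H_\nu}}<3\exp(-t/2).$$
It follows that
$$\sum_e c_ex_e\ln \eta_e\le\int_0^\infty\min\big(1,3\exp(-t/2)\big)\,dt=2\ln3+2.$$
With (6), this gives $R\le5+\ln2+4\ln3<10.1$. $\square$

**Lemma 6** *If $K>0$, the arcs added in Step 3 cost at most $H_K-2/3$.*

**Proof:** Here $\beta=\sqrt{H_K}\ge3$. By (F3), $N\le m\le K$ at the start of Step 3. So $N\le K$ and $\kappa_e\le K$ throughout, and the times $\tau\le2/K$ contribute at most 2 to $Y$.

For later times we use (1). By (2), arcs with $c_e<2/K$ then have $\kappa_e=0$. To the other arcs we apply (3) with $d=K$. Since $w(K)\ge3/\beta$,
$$Y\le2+\beta+(1-w(K))H_K\le\beta^2-2\beta+2.$$
By Lemma 3, the cost is at most
$$(1+2/\beta)(\beta^2-2\beta+2)=\beta^2-2+4/\beta\le H_K-2/3.\qquad\square$$

**Theorem 1** *For DST in quasi-bipartite graphs with $k$ terminals, Algorithm 3.1 runs in polynomial time and returns a feasible set of cost at most $\min(H_k+16,\ 2H_k)\cdot OPT_{LP}$.*

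**Proof:** Step 2 buys at most $k$ spiders, so the running time is polynomial. If $K=0$, it ends with a single part and $A$ is feasible. If $K>0$, feasibility follows from Lemma 3.

A purchase that lowers $m$ to $m'$ costs at most $(m-m')\lambda$. Charge $\lambda$ to each integer $n$ with $m'<n\le m$. Each $n>K$ is charged once, by at most $\min(\phi(n),2/n)$. Integers $n\le K$ can be charged only by the last purchase, for a total of at most $K\lambda\le2K/m<2$.

By Lemma 6, these last charges and Step 3 together cost at most $H_K+4/3$ if $K>0$. They cost nothing if $K=0$. Lemma 5 now bounds the total by $H_k+14.1+4/3<H_k+16$.

The charges to integers $n>K$ also total at most $2(H_k-H_K)$. Since $H_K+4/3\le2H_K$ when $K>0$, the bound $2H_k$ follows. $\square$

## 4. The Algorithm for Sparse Graphs

### 4.1 Intuition Behind the Algorithm

SC has two classical guarantees. Rounding up large fractional values gives the largest number of sets containing an element [11], and the greedy algorithm gives $H_\Delta$. In a sparse graph, both kinds of degree can be large, but the incidences can be divided so that few belong to each element and few to each set. Bansal and Umboh [1] use such a division to round dominating sets.

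In our setting the cores are the elements. They change over time, so we need sparsity for every possible family of cores.

**Definition 4** *Let $s\ge0$, and let $d\ge1$ be an integer. An instance is* $(s,d)$-sparse *if the following holds. Let $Q_1,\dots,Q_N$ be disjoint node sets, each containing a terminal and inducing a strongly connected subgraph. Let $W$ be a set of Steiner nodes outside them. Then there are at most $sN+d|W|$ pairs $(v,i)$ such that $v\in W$ has an arc into $Q_i$.*

We give an entering arc in advance to every Steiner node with large fractional in-degree. By (F2), moats can then share only Steiner nodes of small fractional in-degree.

### 4.2 The Algorithm and Its Guarantee

Put $\beta=\sqrt{2H_d}$ and
$$\alpha=s+\big(\sqrt{H_d}+\sqrt2\big)^2=s+(1+2/\beta)(\beta+H_d).$$

**Algorithm 4.1** Sparse$(s,d)$

1. Compute an optimal solution $x$ of $(LP)$. Call a Steiner node $v$ *heavy* if $x(\delta^-(v))\ge1/\alpha$.
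2. Let $A_0$ contain one cheapest arc entering each heavy node $v$, and let $\mu_v$ be its cost.
3. Set $c'_e=c_e-\mu_v$ if $e$ enters a heavy node $v$, and $c'_e=c_e$ otherwise.
4. Compute $F=$ Primal-Dual$(A_0,\beta)$ with the costs $c'$.
5. Return an inclusion-minimal feasible subset of $A_0\cup F$.

**Theorem 2** *On an $(s,d)$-sparse quasi-bipartite instance, Algorithm 4.1 returns in polynomial time a feasible set of cost at most*
$$\Big(s+\big(\sqrt{H_d}+\sqrt2\big)^2\Big)\cdot OPT_{LP}.$$

**Proof:** Fix a moment of Step 4. Let $n_v$ be the number of moats containing $v$, and let $W=\{v:n_v>d\}$. Each $v\in W$ lies in at least two moats. By (F2), it is a Steiner node with no entering arc of $A$. So it is not heavy, it lies in no core, and it has arcs into $n_v$ cores. Sparsity gives $\sum_{v\in W}(n_v-d)\le sN$.

An arc with head $v$ enters at most $n_v$ moats, so
$$\sum_e x_e(\sigma_e+\kappa_e-d)^+\le\sum_{v\in W}x(\delta^-(v))\,(n_v-d)\le\frac{sN}{\alpha}.$$
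Combining this with (1), we get
$$(1-s/\alpha)N\le\sum_ex_e\big(\sigma_e+\min(\kappa_e,d)\big).$$
By (2) and (3), integration gives $(1-s/\alpha)Y\le(\beta+H_d)\sum_e c'_ex_e$. By Lemma 3 and the definition of $\alpha$,
$$c'(F)\le\alpha\sum_ec'_ex_e\le\alpha\cdot OPT_{LP}-\sum_{v\text{ heavy}}\mu_v.$$
The output is minimal, so at most one of its arcs enters any node. Since $c'(A_0)=0$, its original cost is at most $c'(F)+\sum_{v\text{ heavy}}\mu_v$. $\square$

**Corollary 1** *For quasi-bipartite DST, the following factors relative to $OPT_{LP}$ are achieved in polynomial time:*

*(a) $11/2+2\sqrt3$ in planar graphs;*

*(b) $\ln g+O(\sqrt{\ln g})$ in graphs of Euler genus at most a given $g\ge2$;*

*(c) $h+O(\log h)$ in graphs with no $K_h$ minor, for a given $h\ge3$.*

**Proof:** The pairs counted in Definition 4 are the edges of a simple bipartite graph $\Gamma$ with sides $W$ and $\{1,\dots,N\}$. Contracting the sets $Q_i$ shows that $\Gamma$ is a minor of $G$. We may assume $W\ne\emptyset$.

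In Euler genus at most $g$, Euler's formula gives
$$|E(\Gamma)|\le2(N+|W|)+2g\le 2N+(2g+2)|W|.$$
So the instance is $(2,2g+2)$-sparse. This proves (b), and the case $g=0$ proves (a).

For (c), there is an integer $D=O(h\sqrt{\log h})$ such that every simple $n$-node graph with no $K_h$ minor has at most $Dn$ edges [15]. Take a maximal assignment of indices $i$ to distinct unordered pairs of nodes of $W$, in which each assigned index is adjacent in $\Gamma$ to both nodes of its pair. The assigned pairs form a minor of $\Gamma$ on $W$, so at most $D|W|$ indices are assigned. The subgraph of $\Gamma$ induced by these indices and $W$ therefore has at most $D(D+1)|W|$ edges.

If an unassigned index had $h-1$ neighbors, every pair of them would be assigned, by maximality. Then $\Gamma$ would contain a subdivision of $K_h$. So unassigned indices have degree at most $h-2$, and the instance is $(h-2,\,D(D+1))$-sparse. $\square$

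## 5. Bad Case Examples

### 5.1 Examples from Set Cover

The constructions of this subsection are standard. For a large integer $q$, put
$$t=\lceil\sqrt{\ln q}\,\rceil,\qquad \gamma=\ln q-6\ln t,\qquad M=t^8,\qquad f_1=t^6,\qquad f_2=t^6-t^5 .$$

**Lemma 7** *For all large $q$ and for $j=1,2$, there is a set system $\mathcal I_j$ with $q$ elements and $M$ sets such that each element lies in exactly $f_j$ sets and every cover has more than $\gamma M/f_j$ sets.*

**Proof:** Write $f=f_j$ and $a=\lfloor\gamma M/f\rfloor\le2t^4$. Let each element independently choose $f$ of the sets uniformly at random. A fixed collection of $a$ sets misses a given element with probability at least
$$\Big(1-\frac f{M-a}\Big)^a\ge\exp\Big(-\frac{af}{M-a-f}\Big)\ge\exp\big(-\gamma(1+2/t^2)\big)\ge\exp(-\gamma-2).$$
So it is a cover with probability at most $\exp(-q\exp(-\gamma-2))\le\exp(-t^6/8)$. There are at most $M^a\le\exp(16t^4\ln t)$ such collections, and a union bound finishes the proof. $\square$

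With unit costs, $\mathcal I_1$ gives a quasi-bipartite instance with $OPT_{LP}\le M/f_1$ and gap at least $\gamma=\ln q-O(\ln\ln q)$. It has $q$ terminals. It also has at most $q\ln^4q$ edges, and hence Euler genus at most $2q\ln^4 q$. This proves the first and last lower bounds of Table 1.

For $h\ge5$, take $n=h-3$ sets of unit cost. For each choice of $\lceil n/2\rceil$ of them, create an element lying in exactly those sets. Then $OPT_{LP}\le2$, while a cover needs more than $n/2$ sets. The root and the Steiner nodes form a vertex cover of size $h-2$, so the graph has no $K_h$ minor. This proves the lower bound $(h-3)/4$.

### 5.2 An Example That Is Worse Than Set Cover

If all Steiner nodes have out-degree at most $\Delta$, the instance is $(0,\Delta)$-sparse. Set cover and Theorem 1 suggest that the gap might then be at most $H_\Delta+O(1)$. We show that it is not. In particular, the term of order $\sqrt{H_d}$ in Theorem 2 is necessary.

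**Theorem 3** *For all large $\Delta$ there is a quasi-bipartite instance in which every Steiner node has out-degree at most $\Delta$ and every feasible set costs at least $\big(\ln\Delta+\frac19\sqrt{\ln\Delta}\big)\cdot OPT_{LP}>0$.*

**Proof:** Use Lemma 7 with $q=\lfloor\Delta/2\rfloor$. A *star from $u$ of price $p$* is a new Steiner node with an arc of cost $p$ from $u$ and zero-cost arcs to some terminals, which it *covers*. A *link* is a zero-cost arc between terminals.

*Construction.* Take a complete $q$-ary tree of depth $D=2q$, with leaves $1,\dots,n$ from left to right. Let $w_\nu$ be the number of leaves in the subtree of a tree node $\nu$, and let $\operatorname{last}(\nu)$ be the last of them. Put $z_\nu=r$ for the top node, and create a terminal $z_\nu$ for every other tree node. Put $a_0=r$, and create terminals $a_1,\dots,a_n$. Then add the following.

- For each leaf $\ell$, create a new copy of the elements of $\mathcal I_1$ as terminals. Join $a_{\ell-1}$ to $a_\ell$ by $M$ *chains*. A chain consists of $t^3$ stars in series, each of price $t^{-3}$, with a new terminal, called a *joint*, between consecutive stars. Every star of chain $i$ also covers the $i$-th set of this copy of $\mathcal I_1$. Add links from $z_\ell$ to $a_\ell$ and to all these joints.
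- For each internal node $\nu$, create a new copy of the elements of $\mathcal I_1$ as terminals. Identify the elements of $\mathcal I_2$ with the terminals $z_{\nu'}$ of the children $\nu'$ of $\nu$. For $i=1,\dots,M$, add a star from $z_\nu$ of price $w_\nu/(Dt^3)$ that covers the $i$-th sets of both systems.
- For each $\nu$ other than the top node, add a link from $a_{\operatorname{last}(\nu)}$ to $z_\nu$.

The graph is quasi-bipartite, and its Steiner nodes have out-degree at most $2q\le\Delta$.

*A fractional solution.* Give value 1 to links, $1/(tM)$ to all arcs of the stars in chains, and $1/f_1$ to all arcs of the other stars. Each leaf costs $1/t$ and each internal node $\nu$ costs $w_\nu/(Dt)$, so the total is $2n/t$.

To check feasibility, let $S\in\rho$. Suppose first that $S$ contains some $z_\nu$, and take one closest to the top. The stars of its parent carry flow $f_2/f_1=1-1/t$ to $z_\nu$ from outside $S$. The chains and one link carry a further $1/t$ from $r$, on different arcs.

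If $S$ contains no $z_\nu$ but contains a joint or some $a_\ell$, then a link enters $S$. In the remaining case, $S$ contains an element of a copy of $\mathcal I_1$, and every star starts outside $S$. The stars covering this element have total value 1, since $f_1t^3/(tM)=1$. Hence $OPT_{LP}\le2n/t$.

*Structure of an integral solution.* Fix a feasible set, and call a star *bought* if its priced arc belongs to the set. Call a leaf *open* if all stars of one of its chains are bought. Call an internal node *full* if its bought stars cover the terminals of all its children.

We claim that if a terminal $z_\nu$ is covered by no bought star, then every leaf in the subtree of $\nu$ is open. Suppose that such a leaf $\ell$ is not open. Let $X$ consist of

- the terminals $z_{\nu'}$ with $\nu'$ in the subtree of $\nu$ and $\operatorname{last}(\nu')\ge\ell$;
- the terminals $a_j$ with $\ell\le j\le\operatorname{last}(\nu)$;
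- all joints of the leaves $j$ with $\ell<j\le\operatorname{last}(\nu)$;
- in each chain of $\ell$, the joints after the first star that is not bought.

Every link into $X$ starts in $X$. The same holds for every bought star covering a node of $X$. For stars in chains this follows from the choice of joints. For a terminal $z_{\nu'}\in X$ other than $z_\nu$, the terminal of its parent is in $X$, and $z_\nu$ itself is not covered. So $z_\nu$ is not reachable from $r$, a contradiction.

*Cost of an integral solution.* At every tree node, the bought stars must cover its copy of $\mathcal I_1$, so they use more than $\gamma t^2$ different sets. Thus a leaf costs at least $\gamma/t$, and an open leaf costs at least $\gamma/t+1-t^{-3}$. An internal node $\nu$ costs at least $\gamma w_\nu/(Dt)$. If it is full, it has more than $\gamma M/f_2\ge\gamma t^2(1+1/t)$ bought stars, which adds $\gamma w_\nu/(Dt^2)$ to this bound.

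Descend from the top to a leaf, choosing children uniformly at random. Let $Z$ be the number of full nodes on the way. The total cost divided by $n$ is at least

$$\frac{2\gamma}t+\mathbb E\Big[(1-t^{-3})\,\mathbf 1\{\text{the leaf is open}\}+\frac{\gamma}{t^2}\cdot\frac ZD\Big].\tag{7}$$

At each internal node that is not full, the descent moves to an uncovered child with conditional probability at least $1/q$. By the claim, it then ends at an open leaf. So the probability that it meets at least $q$ such nodes and ends at a leaf that is not open is at most $(1-1/q)^q<0.37$.

In all other outcomes, the leaf is open or $Z>D/2$. Since $\gamma/t^2\to1$, the bracket in (7) is then at least $0.4$ for large $q$. Its expectation therefore exceeds $1/4$.

The integrality gap is thus at least
$$\frac{2\gamma/t+1/4}{2/t}=\ln q-6\ln t+\frac t8,$$
which exceeds $\ln\Delta+\frac19\sqrt{\ln\Delta}$ for large $\Delta$. $\square$

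## 6. Future Directions

- *The additive constant.* We did not optimize the constant in Theorem 1, and it improves on $2H_k$ only when $H_k>16$. Is the integrality gap of quasi-bipartite DST at most $H_k$?
- *Stronger relaxations.* Theorem 3 concerns $(LP)$ only. Can another method achieve the factor $H_\Delta+O(1)$ relative to the integer optimum?
- *Sparse graphs.* For quasi-bipartite graphs with no $K_h$ minor, the worst gap lies between $(h-3)/4$ and $h+O(\log h)$. We do not know the correct coefficient of $h$, or the exact gap in the planar case.

## References

[1] N. Bansal, S. W. Umboh, Tight approximation bounds for dominating set on graphs of bounded arboricity, *Information Processing Letters* 122 (2017) 21–24.

[2] G. Calinescu, S. Kapoor, A. Olshevsky, A. Zelikovsky, Network lifetime and power assignment in ad hoc wireless networks, In *Proceedings of ESA*, 2003.

[3] M. Charikar, C. Chekuri, T. Cheung, Z. Dai, A. Goel, S. Guha, M. Li, Approximation algorithms for directed Steiner problems, *Journal of Algorithms* 33 (1999) 73–91.

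[4] V. Chvátal, A greedy heuristic for the set-covering problem, *Mathematics of Operations Research* 4 (1979) 233–235.

[5] I. Dinur, D. Steurer, Analytical approach to parallel repetition, In *Proceedings of STOC*, 2014.

[6] Z. Friggstad, J. Könemann, M. Shadravan, A logarithmic integrality gap bound for directed Steiner tree in quasi-bipartite graphs, In *Proceedings of SWAT*, 2016, pp. 3:1–3:11.

[7] Z. Friggstad, R. Mousavi, A constant-factor approximation for quasi-bipartite directed Steiner tree on minor-free graphs, arXiv:2111.02572.

[8] Z. Friggstad, H. Sun, A logarithmic integrality gap for generalizations of quasi-bipartite instances of directed Steiner tree, In *Proceedings of SWAT*, 2024.

[9] M. X. Goemans, D. P. Williamson, A general approximation technique for constrained forest problems, *SIAM Journal on Computing* 24 (1995) 296–317.

[10] T. Hibi, T. Fujito, Multi-rooted greedy approximation of directed Steiner trees with applications, In *Proceedings of WG*, 2012.

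[11] D. S. Hochbaum, Approximation algorithms for the set covering and vertex cover problems, *SIAM Journal on Computing* 11 (1982) 555–556.

[12] K. Jain, M. Mahdian, E. Markakis, A. Saberi, V. Vazirani, Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP, *Journal of the ACM* 50 (2003) 795–824.

[13] P. Klein, R. Ravi, A nearly best-possible approximation algorithm for node-weighted Steiner trees, *Journal of Algorithms* 19 (1995) 104–115.

[14] V. Melkonian, New primal-dual algorithms for Steiner tree problems, *Computers & Operations Research* 34 (2007) 2147–2167.

[15] A. Thomason, The extremal function for complete minors, *Journal of Combinatorial Theory, Series B* 81 (2001) 318–338.

[16] Superpolylogarithmic hardness of approximation for directed Steiner tree and node-weighted group Steiner tree, arXiv:2612.31515, 2026.
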